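# A self-anchored projection method for the minimum-norm solution of set-valued pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The iterative regularization method of Bakushinskii, Polyak and Bruck approximates the minimum-norm solution of a monotone variational inequality with one operator value and one projection per iteration. We study its extension to pseudomonotone mappings. Preassigned parameters do not work: for one Lipschitz pseudomonotone mapping of the plane, every choice of anchoring weights in $[0,1]$ and bounded step sizes fails from almost every starting point. We then normalize the operator values and compute the anchoring weight from the norms of the iterates. In any real Hilbert space, the resulting method converges strongly to the minimum-norm solution of every solvable problem whose mapping is pseudomonotone and norm-to-weak upper semicontinuous, with convex weakly compact values. If such a problem has no solution, the iterates are unbounded. No extragradient step, line search, Lipschitz condition, weak continuity or paramonotonicity is used. For unconstrained problems we also prove a dimension-free error bound in terms of the least norm of approximate solutions.

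**Keywords** Strong convergence; variational inequality problem; set-valued pseudomonotone mapping; iterative regularization; minimum-norm solution

**Mathematics Subject Classification** 47J20; 47J25; 49J40; 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $A$ assign a nonempty set $Ax\subset\mathscr H$ to each $x\in C$. We consider the problem of finding $x^*\in C$ and $a^*\in Ax^*$ such that
$$\langle a^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{VIP}$$
The set of all such $x^*$ is denoted by $\Omega$. Our aim is to approximate its element of least norm when $A$ is pseudomonotone.

For single-valued mappings, Tan, Sunthrayuth, Cholamjiak and Cho [1] proposed two inertial variants of the extragradient method [2]. The second one has the following form.

---
**Algorithm 1.1** ([1, Algorithm 3.2])

**Step 1.** $r_n=(1-\alpha_n)(x_n+\phi_n(x_n-x_{n-1}))$, where $\phi_n\|x_n-x_{n-1}\|\le\xi_n$.

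**Step 2.** $v_n=P_C(r_n-\lambda_nAr_n)$ and $g_n=r_n-v_n-\lambda_n(Ar_n-Av_n)$.

**Step 3.** $x_{n+1}=r_n-\gamma(1-\mu)\|r_n-v_n\|^2\|g_n\|^{-2}g_n$, and
$$\lambda_{n+1}=\min\Big\{\lambda_n+p_n,\ \frac{q_n\mu\|r_n-v_n\|}{\|Ar_n-Av_n\|}\Big\}.$$

---

They proved strong convergence to $P_\Omega(0)$ when $A$ is pseudomonotone and Lipschitz continuous on $\mathscr H$ and $\|A(\cdot)\|$ is sequentially weakly lower semicontinuous on $C$. They also remarked that continuity suffices in finite dimensions [1, Remark 3.1(1)]. Example 4.1 below shows that the Lipschitz condition cannot simply be dropped, even on the real line. This raises the question of which parts of such a scheme are needed to reach the minimum-norm solution.

The second evaluation of $A$ serves to separate the current point strictly from $\Omega$. For discontinuous mappings this separation is harder to obtain. In finite dimensions, Konnov's combined relaxation methods [3] use an inner procedure. Bao and Khanh [4] assume lower hemicontinuity and boundedness on bounded sets. Recently, Díaz Millán [5] obtained strong convergence for set-valued mappings by combining anchored projections with a Minty-type oracle.

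For monotone mappings there is a classical method that needs no separation.

---
**Algorithm 1.2** (Bakushinskii and Polyak [6], Bruck [7])

**Initialization:** Fix sequences $\{\alpha_n\}$ and $\{\lambda_n\}$.

**Iterative Step:** Take $a_n\in Ax_n$ and set $x_{n+1}=P_C((1-\alpha_n)x_n-\lambda_na_n)$.

---

Under growth conditions on $A$ and for suitable parameters, this method converges strongly to $P_\Omega(0)$. The factor $1-\alpha_n$ is Halpern's anchor [8], which also appears in Algorithm 1.1. See [9, 10] for recent work in the monotone setting.

The classical proof rests on the strong monotonicity of $A+\varepsilon I$. When $A$ is only pseudomonotone, this sum need not even be pseudomonotone [11]. The theorems known to us on convergence of the iterates of such one-step methods therefore assume monotonicity or a strengthened form of pseudomonotonicity, such as the paramonotonicity-type conditions of [12, 13].

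This paper makes the following contributions.

- We give a feedback rule for $\alpha_n$ under which the normalized form of Algorithm 1.2 converges strongly to $P_\Omega(0)$, whenever $\Omega\neq\emptyset$ and $A$ is pseudomonotone and norm-to-weak upper semicontinuous on $C$ with convex weakly compact values (Theorem 1). The mapping may be discontinuous and unbounded on bounded sets. The method stores one vector and two numbers.
- If $C$ is a sublevel set of a continuous convex function and has an interior point, the projection can be removed too (Corollary 1).
- For $C=\mathscr H$ we prove an error bound whose constant depends only on the norms of the starting point and the solution (Theorem 2).
- We show that preassigned parameters cannot replace the feedback. One planar mapping that satisfies all the assumptions of [1] defeats Algorithm 1.2, from almost every starting point, for all weights in $[0,1]$ and all bounded step sizes (Theorem 3).

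Several ingredients have known ancestors. Maintaining a lower bound for the least norm is the principle of Haugazeau's method [14], and our bookkeeping resembles Nesterov's estimate sequences [15]. Lemma 3.2 uses an argument of Aussel and Hadjisavvas [16]. One case in the proof of Theorem 1 adapts the proof that a Fejér monotone sequence converges strongly when its target set has an interior point [17, Chapter 5].

Section 2 fixes the terminology. Section 3 presents the method and the three theorems. Section 4 contains two examples, Section 5 treats nonsmooth optimal control problems, and Section 6 concludes.

## 2 Preliminaries

For $a\in\mathscr H$ put $\hat a=a/\|a\|$ if $a\ne0$, and $\hat a=0$ otherwise. For $r\ge0$ put $C_r=\{x\in C:\|x\|\le r\}$. We use the nonexpansiveness of $P_C$ and the identities
$$2\langle x,x-y\rangle=\|x-y\|^2+\|x\|^2-\|y\|^2,\tag{2.1}$$
$$\|x-(1-\theta)y-\theta c\|^2=(1-\theta)\|x-y\|^2+\theta\|x-c\|^2-\theta(1-\theta)\|y-c\|^2.\tag{2.2}$$

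**Definition 1** The mapping $A$ is called:

(1) *pseudomonotone* if $\langle a,y-x\rangle\ge0$ implies $\langle b,y-x\rangle\ge0$, for all $x,y\in C$, $a\in Ax$ and $b\in Ay$;

(2) *quasimonotone* if $\langle a,y-x\rangle>0$ implies $\langle b,y-x\rangle\ge0$, for all such $x,y,a,b$;

(3) *upper semicontinuous* (norm-to-weak) if $\{x\in C:Ax\subset V\}$ is relatively norm open for every weakly open set $V$.

By contraposition, (1) is equivalent to the same implication with both inequalities strict.

The *dual solution set* is the closed convex set
$$\Omega_D=\{z\in C:\langle a,x-z\rangle\ge0\ \text{ for all }x\in C,\ a\in Ax\}.$$
If $A$ is pseudomonotone, then $\Omega\subset\Omega_D$.

**Definition 2** A point $z\in C$ is a *descent point* if there are $e\in C$ and $\delta>0$ such that
$$\langle\hat b,u-e\rangle\ge\delta\quad\text{whenever }u\in C,\ \|u-z\|\le\delta,\ b\in Au.\tag{2.3}$$

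**Remark 2.1** Let $z$ be a descent point and let $u=z+t(e-z)$ with $t>0$ small. Then $u-z=-\frac{t}{1-t}(u-e)$, so $\langle b,u-z\rangle<0$ for all $b\in Au$. In particular, $z\notin\Omega_D$.

**Lemma 2.1** (Fan [18]) *Let $D\subset\mathscr H$ be nonempty, and let $M(x)$ be weakly compact for each $x\in D$. If $\operatorname{conv}\{x_1,\dots,x_m\}\subset\bigcup_iM(x_i)$ for all finite families in $D$, then $\bigcap_{x\in D}M(x)\ne\emptyset$.*

**Lemma 2.2** (a case of Sion's theorem [19]) *If $G\subset\mathscr H$ is nonempty, convex and weakly compact, and $D\subset\mathscr H$ is nonempty and convex, then*
$$\inf_{v\in D}\max_{a\in G}\langle a,v\rangle=\max_{a\in G}\inf_{v\in D}\langle a,v\rangle.$$

## 3 Main results

We work under the following assumptions.

(A1) $C$ is a nonempty closed convex subset of $\mathscr H$.

(A2) $A$ has nonempty values and is quasimonotone on $C$.

(A3) Every point of $C\setminus\Omega_D$ is a descent point.

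(A4) $0<\lambda_n\le\frac12$, $\sum_n\lambda_n=\infty$ and $\sum_n\lambda_n^2<\infty$.

The first lemma shows that these cover the usual pseudomonotone problems.

**Lemma 3.1** *Let $A$ have nonempty convex weakly compact values. Suppose that one of the following holds:*

(a) *$A$ is upper semicontinuous on $C$;*

(b) *$A$ is defined and pseudomonotone on $\mathscr H$, and its restriction to every line is upper semicontinuous.*

*Then every point of $C\setminus\Omega$ is a descent point. If in addition $A$ is pseudomonotone on $C$, then $\Omega=\Omega_D$, and* (A2) *and* (A3) *hold.*

*Proof* Let $z\in C\setminus\Omega$. Lemma 2.2, applied to $G=Az$ and $D=C-z$, gives $e\in C$ and $\eta>0$ such that $\langle a,z-e\rangle>\eta$ for all $a\in Az$.

(a) The image under $A$ of a convergent sequence together with its limit is weakly compact, and hence bounded. Thus $A$ is locally bounded. For some $M$ and all $u\in C$ near $z$, each $a\in Au$ therefore satisfies $\|a\|\le M$ and $\langle a,z-e\rangle>\eta$. It follows that $\langle\hat a,u-e\rangle\ge\eta/M-\|u-z\|$, which gives (2.3).

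(b) Choose $t\in(0,1)$ so small that $y=z+t(e-z)\in C$ satisfies $\langle b,z-y\rangle>t\eta$ for all $b\in Ay$. The sets
$$M_k=\{v\in\mathscr H:|\langle a,v\rangle|\le\langle a,u-y\rangle\ \text{ whenever }\|u-z\|\le1/k,\ a\in Au\}$$
are closed, convex, symmetric and increasing in $k$.

Fix $v\in\mathscr H$. For small $s>0$, each of the two points $y'=y\pm sv$ has a value $b\in Ay'$ with $\langle b,z-y'\rangle>0$. For $u$ near $z$ we then have $\langle b,u-y'\rangle>0$, and so $\langle a,u-y'\rangle>0$ for all $a\in Au$. Thus $0\notin Au$ near $z$, and $sv\in M_k$ for large $k$.

Consequently $\mathscr H=\bigcup_kkM_k$. By Baire's theorem, some $M_k$ contains a closed ball of radius $\delta>0$ about the origin. Taking $v=\delta\hat a$ gives $\langle\hat a,u-y\rangle\ge\delta$ for $u$ near $z$. So $z$ is a descent point.

In both cases Remark 2.1 yields $\Omega_D\subset\Omega$, and the last assertion follows. □

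**Remark 3.1** (1) The assumptions on $A$ in [1] imply (A2) and (A3). So does pseudomonotonicity on $C$ together with continuity.

(2) Under (a), a quasimonotone mapping satisfies (A3) whenever $\Omega\subset\Omega_D$.

The method maintains a quadratic polynomial $F_n$ such that $F_n(\|x^*\|)$ bounds $\|x_n-x^*\|^2$. Since $\|x^*\|$ is unknown, it substitutes $\|x_n\|$ and uses the result as the regularization parameter.

---
**Algorithm 3.1** Self-anchored projection method

**Initialization:** Take any $x_0\in C$. Set $\beta_0=2\|x_0\|$ and $\sigma_0=-\|x_0\|^2$.

**Step 1.** With $F_n(s)=s^2+\beta_ns-\sigma_n$, compute
$$\kappa_n=\min\{1,\max\{0,F_n(\|x_n\|)\}\},\qquad\alpha_n=\lambda_n\kappa_n.$$

**Step 2.** Take any $a_n\in Ax_n$ and compute
$$d_n=\alpha_nx_n+\lambda_n\hat a_n,\qquad x_{n+1}=P_C(x_n-d_n).$$

**Step 3.** Update
$$\beta_{n+1}=(1-\alpha_n)\beta_n,\qquad\sigma_{n+1}=(1-\alpha_n)\sigma_n+\alpha_n\|x_n\|^2-\|d_n\|^2.$$
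Increase $n$ by one and return to **Step 1**.

---

The next two lemmas describe $A$ on a ball that contains no dual solution.

**Lemma 3.2** *Suppose that* (A1)–(A3) *hold, $C_r\ne\emptyset$ and $C_r\cap\Omega_D=\emptyset$. Then there is $z_r\in C_r$ such that*
$$\langle a,x-z_r\rangle\ge0,\quad\forall x\in C_r,\ a\in Ax.\tag{3.1}$$

*Proof* For $x\in C_r$, the set $M(x)=\{y\in C_r:\langle a,x-y\rangle\ge0\ \forall a\in Ax\}$ is weakly compact. Suppose that the covering condition of Lemma 2.1 fails. Then there are points $y_1,\dots,y_m\in C_r$, values $w_i\in Ay_i$ and a convex combination $z$ of the $y_i$ such that $\langle w_i,z-y_i\rangle>0$ for all $i$.

These inequalities persist when $z$ is replaced by any nearby $u\in C$. By (A2), $\langle b,u-y_i\rangle\ge0$ for all $b\in Au$ and all $i$. Hence $\langle b,u-z\rangle\ge0$. But $z\in C_r$ is a descent point by (A3), and this contradicts Remark 2.1. Lemma 2.1 now gives $z_r$. □

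The following lemma is the key step. It enlarges the single point $z_r$ to a homothetic copy of $C_{r'}$, without any bound on $A$.

**Lemma 3.3** *Under the assumptions of Lemma 3.2, let $0<r'<r$. Then there are $y\in C$ and $\theta\in(0,1)$ such that*
$$\langle a,x-(1-\theta)y-\theta c\rangle\ge0,\quad\forall x,c\in C_{r'},\ a\in Ax.\tag{3.2}$$

*Proof* Put $z=z_r$, and take $e$ and $\delta$ from (2.3). For $x,c\in C_{r'}$ and small $t>0$ define
$$u=t_0z+tx+t^2e+t^3c\in C,\qquad t_0=1-t-t^2-t^3>0.$$
Then
$$\|u\|\le r-t(r-r')+t^2\|e\|,\qquad\|u-z\|\le2r(t+t^3)+t^2\|e-z\|.$$
We may therefore fix $t$, independently of $x$ and $c$, so that $u\in C_r$, $\|u-z\|\le\delta$ and $2rt<\delta$.

Let $b\in Au$. By (3.1) and (2.3),
$$t\langle\hat b,x-u\rangle=t_0\langle\hat b,u-z\rangle+t^2\langle\hat b,u-e\rangle+t^3\langle\hat b,u-c\rangle\ge t^2\delta-2rt^3>0.$$
Quasimonotonicity gives $\langle a,x-u\rangle\ge0$ for all $a\in Ax$. Finally,
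$$x-u=(1-t)\big(x-(1-\theta)y-\theta c\big),\qquad\theta=\frac{t^3}{1-t},\quad y=\frac{t_0z+t^2e}{t_0+t^2}.$$
This proves (3.2). □

We turn to the iterates. For $y\in C$, Step 2 gives
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\alpha_n\langle x_n,x_n-y\rangle-2\lambda_n\langle\hat a_n,x_n-y\rangle+\|d_n\|^2.\tag{3.3}$$
Step 3 is equivalent to
$$F_{n+1}(s)=(1-\alpha_n)F_n(s)+\alpha_n(s^2-\|x_n\|^2)+\|d_n\|^2.\tag{3.4}$$
Put $W_n(y)=\|x_n-y\|^2-F_n(\|y\|)$. Combining (2.1), (3.3) and (3.4), we obtain
$$W_{n+1}(y)\le(1-\alpha_n)W_n(y)-2\lambda_n\langle\hat a_n,x_n-y\rangle.\tag{3.5}$$

**Lemma 3.4** *Suppose that* (A1) *and* (A4) *hold. For all $z\in\Omega_D$ and $n\ge0$,*
$$\|x_n-z\|^2\le F_n(\|z\|)\le(\|z\|+\|x_0\|)^2+2\sum_k\lambda_k^2.$$

*Proof* Since $F_0(s)=(s+\|x_0\|)^2$, we have $W_0(z)\le0$. The first inequality then follows from (3.5).

Since $\alpha_n\le\frac12$, we have $\|d_n\|^2\le\alpha_n\|x_n\|^2+2\lambda_n^2$. By (3.4),
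$$F_{n+1}(s)\le(1-\alpha_n)F_n(s)+\alpha_ns^2+2\lambda_n^2.$$
The second inequality follows by induction. □

**Lemma 3.5** *Suppose that* (A1) *and* (A4) *hold and that $\|x_n\|\le S$ for all $n$. Put $R=\limsup_n\|x_n\|$. Then:*

(1) *$\sum_n\lambda_n\kappa_n^2\le4S^2+(1+S)^2\sum_n\lambda_n^2$;*

(2) *$F_n$ converges, uniformly on bounded sets, to some $F(s)=s^2+\beta s-\sigma$ with $\beta\ge0$;*

(3) *$F(R)\le0$ and $\kappa_n\to0$.*

*Proof* We have $\|x_{n+1}-x_n\|\le\|d_n\|\le(1+S)\lambda_n$. The sequence $\{\beta_n\}$ is nonnegative and nonincreasing, and $\sum_n\alpha_n\beta_n\le\beta_0\le2S$. Moreover $\sigma_0\ge-S^2$, and $\sigma_n\le S^2$ by induction. Step 3 can be written as
$$\sigma_{n+1}-\sigma_n=\alpha_nF_n(\|x_n\|)-\alpha_n\beta_n\|x_n\|-\|d_n\|^2.$$
The first term on the right is at least $\lambda_n\kappa_n^2\ge0$, and the other two are summable. Summation gives (1) and the convergence of $\{\sigma_n\}$. This proves (2) as well.

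Suppose that $F(R)>0$. Then $F(\|x_n\|)\ge3\eta$ for some $\eta\in(0,1)$ and infinitely many $n$. There is also $L>0$ such that $|F(\|x_{k+1}\|)-F(\|x_k\|)|\le L\lambda_k$ for all $k$.

Take a large index $n$ with $F(\|x_n\|)\ge3\eta$, and let $m$ be the first index with $\sum_{k=n}^m\lambda_k>\eta/L$. For $n\le k\le m$ we have $F(\|x_k\|)\ge2\eta$, and hence $\kappa_k\ge\eta$ by (2). Therefore $\sum_{k\ge n}\lambda_k\kappa_k^2\ge\eta^3/L$ for arbitrarily large $n$, contrary to (1).

Thus $F(R)\le0$. Since $F$ is increasing on $[0,\infty)$, (2) gives $\kappa_n\to0$. □

**Theorem 1** *Suppose that* (A1)–(A4) *hold, and let $\{x_n\}$ be generated by Algorithm 3.1.*

(1) *If $\Omega_D\ne\emptyset$, then $\{x_n\}$ converges strongly to $x^*=P_{\Omega_D}(0)$, and*
$$\|x_n-x^*\|^2\le F_n(\|x^*\|)\to0.$$

(2) *If $\Omega_D=\emptyset$, then $\{x_n\}$ is unbounded.*

*In particular, under* (A1) *and* (A4), *both statements hold with $\Omega$ in place of $\Omega_D$ for every pseudomonotone mapping with nonempty convex weakly compact values that satisfies* (a) *or* (b) *of Lemma 3.1.*

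*Proof* Assume that $\{x_n\}$ is bounded, and let $R$ and $F$ be as in Lemma 3.5. We claim that
$$C_r\cap\Omega_D\ne\emptyset\quad\text{for every }r>R.\tag{3.6}$$
Suppose instead that $C_{r_0}\cap\Omega_D=\emptyset$ for some $r_0>R$. We first show that $\{x_n\}$ is a Cauchy sequence.

**Case 1.** $\sum_n\alpha_n=\infty$. Let $R<r\le r_0$, and take $z_r$ from Lemma 3.2. For large $n$ we have $x_n\in C_r$, so (3.1) and (3.5) give $W_{n+1}(z_r)\le(1-\alpha_n)W_n(z_r)$. Hence $\limsup_nW_n(z_r)\le0$, that is,
$$\limsup_{n\to\infty}\|x_n-z_r\|^2\le F(r).$$
It follows that $\limsup_{m,n\to\infty}\|x_n-x_m\|^2\le4F(r)$. Letting $r\downarrow R$ and using $F(R)\le0$, we see that $\{x_n\}$ is Cauchy.

**Case 2.** $\sum_n\alpha_n<\infty$. Fix $r'\in(R,r_0)$, and take $y$ and $\theta$ from Lemma 3.3 with $r=r_0$. Choose $N$ such that $x_n\in C_{r'}$ for $n\ge N$. The points $y_c=(1-\theta)y+\theta c$, with $c\in C_{r'}$, form a bounded subset of $C$. By (3.2) and (3.3), there is a summable sequence $\zeta_n\ge0$, independent of $c$, such that
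$$\|x_{n+1}-y_c\|^2\le\|x_n-y_c\|^2+\zeta_n,\quad\forall n\ge N.$$
Let $n\ge m\ge N$. Sum these inequalities from $m$ to $n-1$, choose $c=x_m$, and apply (2.2). This yields
$$\theta\|x_n-x_m\|^2\le(1-\theta)\big(\|x_m-y\|^2-\|x_n-y\|^2\big)+\sum_{k\ge m}\zeta_k.\tag{3.7}$$
The left side is nonnegative, so $\limsup_n\|x_n-y\|^2\le\liminf_m\|x_m-y\|^2$. Thus $\|x_n-y\|$ converges, and (3.7) shows that $\{x_n\}$ is Cauchy.

In both cases $x_n\to\bar x$ for some $\bar x\in C_{r_0}$. By (A3), $\bar x$ is a descent point. Take the corresponding $e$ and $\delta$. Since $\alpha_n/\lambda_n=\kappa_n\to0$ and $\|d_n\|^2/\lambda_n\to0$, inequality (3.3) gives
$$\|x_{n+1}-e\|^2\le\|x_n-e\|^2-\delta\lambda_n$$
for all large $n$. This contradicts $\sum_n\lambda_n=\infty$. Hence (3.6) holds, and statement (2) follows.

Now let $\Omega_D\ne\emptyset$. The sequence is bounded by Lemma 3.4, so (3.6) gives $\|x^*\|\le R$. By Lemmas 3.4 and 3.5,
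$$0\le\|x_n-x^*\|^2\le F_n(\|x^*\|)\longrightarrow F(\|x^*\|)\le F(R)\le0.$$
This proves (1). The last assertion follows from Lemma 3.1. □

Because Theorem 1 allows discontinuities, a constraint can be moved into the mapping, as in Polyak's switching subgradient method [20].

**Corollary 1** *Suppose that* (A1)–(A4) *hold and $\Omega_D\neq\emptyset$. Let $C=\{x:h(x)\le0\}$ have an interior point, where $h:\mathscr H\to\mathbb R$ is continuous and convex. Run Algorithm 3.1 from any $x_0\in\mathscr H$ with $x_{n+1}=x_n-d_n$, taking $a_n\in Ax_n$ if $h(x_n)\le0$ and $a_n\in\partial h(x_n)$ otherwise. Then $x_n\to P_{\Omega_D}(0)$ strongly.*

*Proof* Put $Bx=Ax$ on $C$ and $Bx=\partial h(x)$ elsewhere. For $u\notin C$, $b\in Bu$ and $x\in C$,
$$\langle b,u-x\rangle\ge h(u)-h(x)>0.\tag{3.8}$$
Together with the monotonicity of $\partial h$, this shows that $B$ is quasimonotone on $\mathscr H$. It also shows that every point of $\Omega_D$ is a dual solution for $B$.

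Let $C$ contain the closed ball with center $w$ and radius $\rho>0$. By (3.8), $\langle\hat b,u-w\rangle\ge\rho$ for $u\notin C$. Hence every $z\notin C$ is a descent point of $B$.

For $z\in C\setminus\Omega_D$, take $e$ and $\delta$ from (2.3). Put $e'=(1-t)e+tw$, where $t\in(0,1)$ and $t\|w-e\|\le\delta/2$. For $\|u-z\|\le\delta$ and $b\in Bu$, the number $\langle\hat b,u-e'\rangle$ is at least $\delta/2$ if $u\in C$, and at least $t\rho$ otherwise. So $z$ is a descent point of $B$.

Thus $B$ satisfies (A2) and (A3) on $\mathscr H$, and its dual solution set is $\Omega_D$. Theorem 1 applies. □

We next quantify the convergence when $C=\mathscr H$. Call $z$ an *$\varepsilon$-solution* if the closed convex hull of
$$\{\hat b:b\in Au,\ \|u-z\|\le\varepsilon\}$$
contains a vector of norm at most $\varepsilon$. This is the analogue of Goldstein's approximate stationarity [21].

If $z$ is not an $\varepsilon$-solution, normalizing the least-norm element of this hull gives a unit vector $v$ such that
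$$\langle\hat b,v\rangle>\varepsilon\quad\text{whenever }\|u-z\|\le\varepsilon,\ b\in Au.\tag{3.9}$$
Then $z$ is a descent point, with $e=z-v$ and $\delta=\varepsilon/2$. Hence $x^*$ is always an $\varepsilon$-solution, and
$$\omega(\varepsilon)=\|x^*\|-\inf\{\|z\|:z\text{ is an }\varepsilon\text{-solution}\}$$
is nonnegative and nondecreasing. It measures how far the least norm drops when approximate solutions are admitted.

**Theorem 2** *Let $C=\mathscr H$, let* (A2) *and* (A3) *hold, and let $\Omega_D\ne\emptyset$. Then $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. If $\lambda_n=\frac12(n+1)^{-7/13}$, then Algorithm 3.1 satisfies*
$$\|x_n-x^*\|^2\le K\big(n^{-1/13}+\omega(Kn^{-1/13})\big),\quad\forall n\ge1,$$
*where $K$ depends only on $\|x_0\|$ and $\|x^*\|$.*

*Proof* The first assertion is trivial if $x^*=0$. Otherwise let $0<r'<r<\|x^*\|$. Every $x\in C_{r'}$ is a descent point, so $0\notin Ax$. Taking $c=r'\hat a$ in (3.2) gives $\langle\hat a,x-y'\rangle\ge\theta r'$ on $C_{r'}$, where $y'=(1-\theta)y$.

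If $\|z\|\le r'-\varepsilon$, every vector $w$ in the hull above then satisfies
$$\|w\|(r'+\|y'\|)\ge\langle w,z-y'\rangle\ge\theta r'-\varepsilon.$$
For small $\varepsilon$, no such $z$ is an $\varepsilon$-solution. Since $r'<\|x^*\|$ is arbitrary, $\omega(\varepsilon)\to0$.

In the rest of the proof, $S$ and the constants $K_i$ depend only on $\|x_0\|$ and $\|x^*\|$. By Lemmas 3.4 and 3.5, we may assume that $S\ge\max\{1,\|x^*\|,\sup_n\|x_n\|\}$ and $\sum_k\lambda_k\kappa_k^2\le K_1$.

Fix $\varepsilon\in(0,1)$ and put $r=\|x^*\|-\omega(\varepsilon)-\varepsilon$. We claim that there is $y$ with $\|y\|\le S+1$ such that
$$\langle\hat a,x-y\rangle\ge\frac{\varepsilon^3}{8S}\quad\text{whenever }\|x\|\le r-\varepsilon,\ a\in Ax.\tag{3.10}$$
This is vacuous if $r<\varepsilon$. Otherwise $C_r$ is nonempty and contains no $\varepsilon$-solution, so $0\notin Ax$ on $C_r$. Take $z=z_r$ from Lemma 3.2 and $v$ from (3.9). For $x$ and $a$ as in (3.10), put
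$$t=\frac{\varepsilon}{4S},\qquad\tau=\frac{t\varepsilon}{2},\qquad u=z+t(x-z)-\tau(v-\varepsilon\hat a).$$
Then $\|u\|\le r-t\varepsilon+2\tau=r$ and $\|u-z\|\le2St+2\tau\le\varepsilon$. For $b\in Au$, (3.1) and (3.9) give
$$t\langle\hat b,x-u\rangle=(1-t)\langle\hat b,u-z\rangle+\tau\langle\hat b,v-\varepsilon\hat a\rangle>0.$$
By (A2), $\langle\hat a,x-u\rangle\ge0$. With $y=z-\tau v/(1-t)$, this reads $(1-t)\langle\hat a,x-y\rangle\ge\tau\varepsilon$, which proves (3.10).

Let $I=\{k:\lfloor n/2\rfloor\le k<n\}$ and $\Lambda=\sum_{k\in I}\lambda_k\ge n^{6/13}/4$. Suppose that every $k\in I$ satisfies $\kappa_k>\varepsilon$ or $\|x_k\|\le r-\varepsilon$. Then
$$\langle\hat a_k,x_k-y\rangle\ge\frac{\varepsilon^3}{8S}-(2S+2)\frac{\kappa_k^2}{\varepsilon^2},\quad\forall k\in I.$$
The Cauchy–Schwarz inequality gives $\sum_{k\in I}\alpha_k\le\sqrt{K_1\Lambda}$. Summing (3.3) over $I$, we get $\varepsilon^3\Lambda\le K_2(\varepsilon^{-2}+\sqrt\Lambda)$, and therefore
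$$\varepsilon^3\le K_2\big(4\varepsilon^{-2}n^{-6/13}+2n^{-3/13}\big).$$
This fails for $\varepsilon=K_3n^{-1/13}$ when $K_3\ge1$ and $K_3^3>6K_2$. Fix this $\varepsilon$. We may assume that $\varepsilon<1$, since otherwise the theorem follows from boundedness.

Thus some $k\in I$ satisfies $F_k(\|x_k\|)\le\varepsilon$ and $\|x_k\|>\|x^*\|-\omega(\varepsilon)-2\varepsilon$. Since $F_k$ is increasing and $4S$-Lipschitz on $[0,S]$,
$$F_k(\|x^*\|)\le\varepsilon+4S(\omega(\varepsilon)+2\varepsilon).\tag{3.11}$$

It remains to pass from $k$ to $n$. Put $s=\|x^*\|$. Whenever $\alpha_j>0$, we have $s^2-\|x_j\|^2\le F_j(s)$. For $s\le\|x_j\|$ this holds because $F_j(s)\ge0$. For $s>\|x_j\|$ it holds because $s^2-\|x_j\|^2\le F_j(s)-F_j(\|x_j\|)$ and $F_j(\|x_j\|)>0$.

By (3.4), $F_{j+1}(s)\le F_j(s)+\|d_j\|^2$ for all $j$. Since $\sum_{j\ge\lfloor n/2\rfloor}\|d_j\|^2\le K_4n^{-1/13}$, Lemma 3.4 and (3.11) complete the proof. □

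Our last theorem shows that preassigned parameters fail. Let $J(z_1,z_2)=(-z_2,z_1)$ and $p=(1,0)$. On $C=\mathbb R^2$ define
$$Ax=\frac{Jz}{\psi(x)},\qquad\psi(x)=\sqrt{\|z\|^2+(1-3z_1)^2},\qquad z=x-p.\tag{3.12}$$
The function $\psi$ is Lipschitz continuous and satisfies $\psi\ge\max\{\|z\|,10^{-1/2}\}$. Hence $A$ is bounded, Lipschitz continuous and real analytic. It is pseudomonotone, being a positive multiple of a monotone mapping, and $\Omega=\{p\}$.

**Theorem 3** *Let $A$ be given by* (3.12). *Let $\{\alpha_n\}\subset[0,1]$ be any sequence, and let $\{\lambda_n\}$ be any bounded positive sequence. Then the set of $x_0\in\mathbb R^2$ for which*
$$x_{n+1}=(1-\alpha_n)x_n-\lambda_nAx_n\tag{3.13}$$
*converges to $p$ has Lebesgue measure zero.*

*Proof* In the spirit of Dulac's criterion, we show that near $p$ no step decreases the measure $d\nu=\psi\,dx$.

If some orbit converges to $p$, then $\alpha_nx_n=x_n-x_{n+1}-\lambda_nAx_n\to0$. We may therefore assume that $\alpha_n\to0$. Put $\bar\lambda=\sup_n\lambda_n$ and $T_{\alpha,\lambda}=(1-\alpha)I-\lambda A$. Since $DA(p)=J$,
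$$\det DT_{\alpha,\lambda}(p)=(1-\alpha)^2+\lambda^2.\tag{3.14}$$
Consequently the function
$$G(x,\alpha,\lambda)=\log\frac{\psi(T_{\alpha,\lambda}x)\det DT_{\alpha,\lambda}(x)}{\psi(x)}$$
is smooth near $\{p\}\times\{0\}\times[0,\bar\lambda]$. Using $\psi(p)=1$ and $\nabla\psi(p)=(-3,0)$, we find
$$G(x,0,0)=0,\qquad\partial_\lambda G(x,0,0)=-\frac{\operatorname{div}(\psi A)(x)}{\psi(x)}=0,$$
$$G(p,0,\lambda)=\log(1+\lambda^2),\qquad\partial_\alpha G(p,0,0)=-\langle\nabla\psi(p),p\rangle-2=1.$$

Near $(p,0,0)$ we therefore have $\partial_\alpha G>0$ and $\partial_\lambda^2G>0$. This gives $G(x,\alpha,\lambda)\ge G(x,0,\lambda)\ge0$ for $x$ near $p$ and small $\alpha,\lambda\ge0$. For $\lambda\le\bar\lambda$ bounded away from zero, $G(p,0,\lambda)$ has a positive lower bound. By compactness, there are an open disc $U$ centered at $p$ and a number $\bar\alpha\in(0,\frac12)$ such that
$$G\ge0\quad\text{on }U\times[0,\bar\alpha]\times[0,\bar\lambda].$$
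The symmetric part of $DA(p)$ vanishes. After shrinking $U$, all the corresponding maps $T_{\alpha,\lambda}$ are thus strictly monotone, and hence injective, on $U$. The change of variables formula gives
$$\nu(T_{\alpha,\lambda}E)\ge\nu(E)\quad\text{for every Borel set }E\subset U.\tag{3.15}$$

Take any $N$ such that $\alpha_n\le\bar\alpha$ for all $n\ge N$. Let $E_N$ be the Borel set of values of $x_N$ whose orbits stay in $U$ and converge to $p$. Given $\varepsilon>0$ and $m\ge N$, let $E_{N,m}\subset E_N$ consist of those values for which $\|x_n-p\|\le\varepsilon$ for all $n\ge m$.

Applying (3.15) $m-N$ times, we obtain $\nu(E_{N,m})\le\nu(\{x:\|x-p\|\le\varepsilon\})$. The sets $E_{N,m}$ increase to $E_N$. Letting $m\to\infty$ and then $\varepsilon\downarrow0$ shows that $E_N$ is a null set.

Finally, each $T_{\alpha_n,\lambda_n}$ is real analytic, so by (3.14) its Jacobian determinant is nonzero almost everywhere. By the inverse function theorem, preimages of null sets under it are null. Every orbit converging to $p$ has $x_N\in E_N$ for some $N$. The starting points of these orbits therefore lie in a countable union of null sets. □

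## 4 Examples

**Example 4.1** *Continuity alone does not suffice for the algorithms of* [1]. Let $C=\mathscr H=\mathbb R$. Fix any admissible parameters, and any starting values with $r_0\ne0$. Both algorithms of [1] reduce to
$$v_n=r_n-\lambda_nAr_n,\qquad x_{n+1}=r_n-\gamma(1-\mu)\frac{(r_n-v_n)^2}{\lambda_nAv_n}.$$

We define $A$ along the iteration. Set $Ar_n=r_n/(2\lambda_n)$, so that $v_n=r_n/2$. Give $Av_n$ the sign of $r_n$, and take it so small that $Av_n\ne Ar_n$ and $r_{n+1}/r_n\le-4$. This is possible because the next inertial term is bounded by $\xi_{n+1}$. The next step size is positive, so the construction continues.

The points $r_n$ and $v_n$ are all distinct and have no finite accumulation point. Put $A0=0$ and interpolate linearly. Then $A$ is continuous and $xAx>0$ for $x\ne0$. Hence $A$ is pseudomonotone and $\Omega=\{0\}$, but $|x_n|\to\infty$. By Theorem 1, Algorithm 3.1 converges to $0$ for this mapping.

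**Example 4.2** *Normalization alone does not repair Algorithm 1.2.* With $z=x-p$ as in (3.12), define on $\mathbb R^2\times\mathbb R$
$$M(x,t)=\big(Jz+(3t,0),\ 1-3z_1\big),\qquad C=\mathbb R^2\times\{0\}.$$
The mapping $M$ is affine with a skew-symmetric linear part, so it is monotone. The only solution is $(p,0)$, and $\|M(x,0)\|=\psi(x)$.

If $a_n$ is replaced by $\hat a_n$ in Algorithm 1.2, the iteration for $M$ is exactly (3.13). By Theorem 3, it fails from almost every point of $C$ for all preassigned weights in $[0,1]$ and all bounded step sizes. Algorithm 3.1 differs from it only in the choice of $\alpha_n$, and under (A4) it converges from every point of $C$.

## 5 Applications to optimal control problems

Consider the problem
$$\text{minimize }\Phi(x(T))\quad\text{subject to}\quad\dot x=Q(t)x+W(t)u,\quad x(0)=x^0,\quad u(t)\in U.\tag{5.1}$$
Here $Q$ and $W$ are continuous matrix functions, and $U\subset\mathbb R^m$ is nonempty, compact and convex. The examples in [1, Section 5] have this form, with a smooth convex $\Phi$.

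We assume only that $\Phi:\mathbb R^d\to\mathbb R$ is locally Lipschitz and pseudoconvex. The latter means that $\Phi(\xi')\ge\Phi(\xi)$ whenever $\langle w,\xi'-\xi\rangle\ge0$ for some $w$ in the Clarke subdifferential $\partial\Phi(\xi)$. The mapping $\partial\Phi$ is upper semicontinuous with nonempty compact convex values [22], and it is pseudomonotone [23].

Let $\mathscr H=L^2([0,T];\mathbb R^m)$, and let $C$ be the set of admissible controls. Write $x(T)=\xi_0+Lu$, where $L$ is bounded and linear, and put
$$Au=L^*\partial\Phi(\xi_0+Lu).$$

**Corollary 2** *Under these assumptions and* (A4), *Algorithm 3.1 converges in $L^2$ to the optimal control of* (5.1) *with the least energy $\int_0^T|u(t)|^2dt$.*

*Proof* The mapping $A$ inherits pseudomonotonicity, upper semicontinuity and compact convex values from $\partial\Phi$. The reachable set $\xi_0+LC$ is compact and convex, so an optimal control exists.

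Every point of $\Omega$ is optimal, by pseudoconvexity. Conversely, let $\xi$ minimize $\Phi$ over the reachable set. Clarke's necessary condition [22] gives $w\in\partial\Phi(\xi)$ with $\langle w,\xi'-\xi\rangle\ge0$ for all reachable $\xi'$. Thus every optimal control lies in $\Omega$, and Theorem 1 applies. □

Each iteration requires one solution of the state equation, one solution of the adjoint equation and a pointwise projection onto $U$.

## 6 Conclusions

Iterative regularization with preassigned parameters does not extend from monotone to pseudomonotone mappings, even for smooth problems in the plane. It does extend when the operator values are normalized and the anchoring weight is computed as in Algorithm 3.1. One operator value and one projection per iteration then give strong convergence to the minimum-norm solution of every solvable pseudomonotone problem with an upper semicontinuous mapping and convex weakly compact values.

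The step sizes vanish, and we make no claim of faster convergence than extragradient methods on Lipschitz problems. The bound in Theorem 2 is proved for $C=\mathscr H$, and we do not claim that its exponent is optimal.
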